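# Minimax kernels with a given number of sign changes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how small the maximal risk of a kernel estimator over a Hölder class can be if the kernel changes sign at most $s$ times. For integer smoothness $\beta$ the best kernels are truncated perfect splines, and for $\beta=2$ we find them for every $s$. As $\beta\to\infty$ and $s/\beta\to\kappa$, their efficiency tends to a limit which we express through complete elliptic integrals. The limit equals $2/e$ at $\kappa=1$, the case of the classical polynomial kernels, and is less than 1 for every finite $\kappa$.

## 1. Introduction

Suppose that a function $f$ is observed in Gaussian white noise,

$$dY(t)=f(t)\,dt+\sigma n^{-1/2}dW(t),\quad t\in\mathbb R, \tag{1}$$

and is known to lie in the Hölder class

$$\Sigma(\beta,L)=\{f:\ |f^{(m)}(t)-f^{(m)}(t')|\le L|t-t'|^{\beta-m}\},\quad m=\lceil\beta\rceil-1. \tag{2}$$

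By a kernel we mean a real function $K\in L_2(\mathbb R)$ with $\int(1+|t|^\beta)|K|<\infty$ and $\int K=1$. The estimator $h^{-1}\int K(t/h)\,dY(t)$ of $f(0)$ has maximal mean squared error $L^2h^{2\beta}B_\beta^2(K)+\sigma^2V(K)/(nh)$, where

$$B_\beta(K)=\sup_{f\in\Sigma(\beta,1)}\int K(t)[f(t)-f(0)]\,dt,\qquad V(K)=\int K^2(t)\,dt. \tag{3}$$

For the best bandwidth $h$ this risk is proportional to $D_\beta(K)^{2/(2\beta+1)}$, with

$$D_\beta(K)=B_\beta(K)V^\beta(K). \tag{4}$$

Two families of optimal kernels are known.

(a) The unrestricted minimizer $K_\beta$ of (4) comes from an optimal recovery problem and yields the exact sup-norm minimax constant (Korostelev (1993), Donoho (1994)). Leonov (1997, 1999) proved that it has compact support and satisfies $V(K_\beta)=\frac{2\beta}{2\beta+1}K_\beta(0)$. Already $K_2$, which goes back to Fuller (1960), changes sign infinitely often.

(b) For even $\beta$, Gasser et al. (1985) minimized $|\int t^\beta K|\,V^\beta(K)$ among kernels of order $\beta$ with the fewest possible sign changes, namely $\beta-2$. The solutions are polynomials on an interval (Granovsky and Müller (1989)). For $\beta=2$ one gets the Epanechnikov kernel.

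Leonov (1999) compared the two approaches for $\beta=2$ and found the ratio of the values of $D_2$ to be $0.974$. Further comparisons at low smoothness are in Armstrong and Kolesár (2020). It is natural to ask what lies between (a) and (b), and whether extra sign changes always bring so little. We therefore study

$$D_{\beta,s}=\inf\{D_\beta(K):\ K\text{ has at most }s\text{ sign changes}\} \tag{5}$$

and the ratio of risks $\mathrm{eff}(\beta,s)=(D_{\beta,\infty}/D_{\beta,s})^{2/(2\beta+1)}$. We know of no earlier results on (5) outside the two extreme cases.

Theorem 1 describes the solutions of (5) for all integers $\beta\ge2$ and $s\ge\beta-2$, and shows that Leonov's identity holds for each of them. Theorem 2, the main result, gives the limit of $\mathrm{eff}(\beta,s)$ as $\beta\to\infty$ through real values and $s/\beta\to\kappa$. With the fewest sign changes the limit is only $2/e\approx0.736$. A quarter more sign changes raise it to $0.918$, and twice as many to $0.998$.

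Section 2 relates the bias to sign changes. Theorems 1 and 2 are proved in Section 3. In Section 4 we solve (5) explicitly for $\beta=2$.

## 2. Preliminaries: Peano kernels and sign changes

We write $\|\cdot\|$ for the $L_2$-norm, $\delta$ for the unit mass at 0, and $\hat g(\xi)=\int g(t)e^{i\xi t}dt$. Positive constants $C,c$ do not depend on the smoothness.

For a function or a signed measure $g$, let $S(g)$ be the least $s$ such that the line splits into $s+1$ intervals, possibly single points, on each of which $g\ge0$ or $g\le0$. By Rolle's theorem $S(g)\le S(g')+1$. If $g\not\equiv0$ and $g(\pm\infty)=0$, then $S(g)\le S(g')-1$.

The dilation $K\mapsto bK(b\,\cdot)$ multiplies $B_\beta$ by $b^{-\beta}$ and $V$ by $b$, so it preserves $D_\beta$ and $S$.

Let $B_\beta(K)<\infty$. Then the moments of $K$ of orders $1,\dots,m$ vanish. For an integer $1\le j\le\beta$, Taylor's formula gives the Peano kernel $\phi_j\in L_1$, for which

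$$\int Kf-f(0)=\int\phi_jf^{(j)},\qquad K=\delta+(-1)^j\phi_j^{(j)},\qquad B_j(K)=\int|\phi_j|. \tag{6}$$

It tends to zero at infinity and vanishes outside the convex hull of the support of $K-\delta$. Since $\phi_j'=-\phi_{j-1}$ for $j\ge2$, we have

$$\hat K(\xi)-1=(i\xi)^j\hat\phi_j(\xi),\qquad S(\phi_j)\le S(K-\delta)-j\le S(K)+2-j. \tag{7}$$

Let $\beta=r\ge2$ be an integer. By (7), $S(K)\ge r-2$. In the case of equality $\phi_r$ has constant sign, so $r!\,B_r(K)=|\int t^rK|$, and (5) is the problem in (b). With more sign changes the $r$-th moment can be made to vanish and no longer measures the bias; compare Mynbaev et al. (2014).

We shall need one example. Let $P_j$ be the Legendre polynomials, let $t_0$ be a zero of $P_{r-1}$ nearest to the origin, and put

$$K(t)=\sum_{j<r}(j+\tfrac12)P_j(t_0)P_j(t+t_0),\quad |t+t_0|\le1,$$

with $K=0$ elsewhere. This kernel reproduces polynomials of degree less than $r$ and has degree $r-2$. Hence $\phi_r$ has constant sign, and (6) with $f=P_r(\cdot+t_0)$ gives $B_r(K)=|P_r(t_0)|/(2r-1)!!$. As $r\to\infty$ we have $t_0\to0$, and Laplace's formula (Szegő (1975), Theorem 8.21.2) gives $V(K)=\sum_{j<r}(j+\frac12)P_j^2(t_0)\sim r/\pi$. Thus $D_{r,r-2}$ is finite, and

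$$\limsup_{r\to\infty}D_{r,r-2}^{1/r}\le e/(2\pi). \tag{8}$$

## 3. Main results

The first two lemmas prepare Theorem 1. Fix integers $r\ge2$ and $s\ge r-2$. Let $\mathcal A$ be the set of $\phi\in L_1(\mathbb R)$ for which $K=\delta+(-1)^r\phi^{(r)}$ belongs to $L_2$ and $S(K)\le s$. It is non-empty by the example above. On $\mathcal A$ put

$$B=\int|\phi|,\qquad V=\|K\|^2,\qquad J(\phi)=B+V/2.$$

The minimum of $J$ over dilations is a constant times $(BV^r)^{1/(r+1)}$, and it is attained when

$$V=2rB. \tag{9}$$

**Lemma 1.** $J$ attains its minimum on $\mathcal A$. The support of any minimizer $\phi$ is a closed interval $\Delta\ni0$, possibly unbounded, in which $\phi$ has finitely many zeros.

*Proof.* Take a minimizing sequence. After passing to a subsequence, the functions $K$ converge weakly in $L_2$, their points of sign change converge in $[-\infty,\infty]$, and their sign patterns coincide. The limit therefore has at most $s$ sign changes. Each $(-1)^r\phi$ is the sum of the $r$-fold primitive of $K-\delta$ taken from the point $-1$ and a polynomial of degree less than $r$. The primitives converge locally uniformly, and the polynomials are bounded in $L_1[0,1]$. So a subsequence of the $\phi$ converges locally uniformly, and its limit is a minimizer by lower semicontinuity.

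A function $\phi\in\mathcal A$ is continuous and $S(\phi')<\infty$. Its zero set is thus a finite union of points and intervals. Its support contains 0 because $\phi^{(r)}$ has an atom there. If the support had another component, deleting that component would decrease $J$ without increasing $S(K)$. □

**Lemma 2.** Let $\phi$ be a minimizer and $E=\{K\ne0\}$. There is a function $f$ on $\mathbb R$ with $f^{(r)}=-\operatorname{sgn}\phi$ such that $K=f$ a.e. on $E$. Moreover, let $\eta$ be bounded, compactly supported and zero on $E$, with $S(K+\eta)\le s$. Then

(i) $\int f\eta\le0$ if $\eta$ is supported in $\Delta$;

(ii) $\int f\eta\le h^{r+1}$ if $|\eta|$ is the indicator of an interval of length $h$ adjacent to $\Delta$.

*Proof.* Let $f$ be any solution of $f^{(r)}=-\operatorname{sgn}\phi$, where $\operatorname{sgn}0=0$. A bounded, compactly supported $\zeta$ that is orthogonal to polynomials of degree less than $r$ equals $(-1)^r\psi^{(r)}$, with $\psi$ supported in the convex hull of the support of $\zeta$. The right derivative of $J(\phi+\epsilon\psi)$ at $\epsilon=0$ is

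$$\int(K-f)\zeta+\int_{\mathbb R\setminus\Delta}|\psi|. \tag{10}$$

If $\zeta$ is carried by $E_l=\{t:|K(t)|>1/l,\ |t|<l\}$, then small perturbations of either sign stay in $\mathcal A$, and the last integral is zero. Hence $K-f$ is a polynomial of degree less than $r$ on $E_l$. It is the same for all large $l$, and we absorb it into $f$.

Given $\eta$, choose a bounded $\eta_1$ carried by some $E_l$ so that $\zeta=\eta+\eta_1$ has the required orthogonality. For small $\epsilon>0$ the function $K+\epsilon\zeta$ has the same signs as $K+\eta$. So (10) is non-negative, that is, $\int f\eta\le\int_{\mathbb R\setminus\Delta}|\psi|$. The right side is zero in case (i) and at most $h^{r+1}/(r+1)!$ in case (ii). □

**Theorem 1.** Let $\beta=r\ge2$ and $s\ge r-2$ be integers. The infimum in (5) is attained. Every optimal kernel $K$ vanishes outside a bounded interval $[a,b]$ with $a<0<b$. On this interval $K\in C^{r-1}$ and

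$$K^{(r)}=-M\operatorname{sgn}\phi_r\ne0\ \text{ a.e.},\qquad M=\frac{V(K)}{2rB_r(K)}. \tag{11}$$

This perfect spline has exactly $s+2-r$ knots and exactly $s+2$ zeros. The zeros are simple and include $a$ and $b$. Finally,

$$V(K)=\frac{2r}{2r+1}\,K(0). \tag{12}$$

*Proof.* Let $\phi$ minimize $J$, and let $f$ be as in Lemma 2. On $\Delta$ the function $f$ consists of $S(\phi)+1$ polynomial pieces of exact degree $r$, so it has finitely many zeros there. Call the components of $\Delta\cap\{f\ne0\}$ lobes.

If a lobe meets $E$ in positive measure, then $K=f$ a.e. on the whole lobe. Otherwise we could take $\eta=\operatorname{sgn}f$ on a bounded part of the lobe outside $E$. This adds no sign change and contradicts (i).

So $K$ equals $f$ on some lobes and vanishes elsewhere. These lobes are bounded because $K\in L_2$. Thus $K$ has compact support. So does $\phi$, which is an integrable polynomial near $\pm\infty$. It follows that $K$ is a kernel with Peano kernel $\phi$. By (6), the solutions of (5) are exactly the dilates of such kernels.

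Let $[a,b]$ be the convex hull of the support of $K$. If $b$ is interior to $\Delta$, then $f(b)=0$ by the definition of a lobe. If $b$ is an endpoint of $\Delta$ and $f(b)\ne0$, then $\eta=\operatorname{sgn}f(b)\,1_{[b,b+h]}$ adds no sign change and contradicts (ii) for small $h$. Hence $f(b)=0$, and likewise $f(a)=0$.

Let $Z$ be the number of zeros of $f$ in $\Delta$, counting twice those where $f'=0$. By Rolle's theorem, $f^{(r-1)}$ has at least $Z-r+1$ distinct zeros in $\Delta$. It has at most one on each of its linear pieces. Together with (7) this gives

$$S(K)+2\le Z\le S(\phi)+r\le S(K-\delta)\le S(K)+2. \tag{13}$$

Equality holds throughout. So the zeros are simple, $K=f$ on all of $[a,b]$, and $S(\phi)=S(K)+2-r$. The last equality in (13) forces 0 to lie inside a positive lobe of $K$. Hence $a<0<b$ and $\Delta=[a,b]$.

If $S(K)<s$, we may use $\eta=\operatorname{sgn}f'(b)\,1_{[b,b+h]}$ in (ii). This gives $|f'(b)|h^2/2\le o(h^2)$, which is impossible. So $S(K)=s$.

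By (9), $M=1$ for our $K$, which proves (11). Formula (6) applied to $f$ gives $V-K(0)=-B$, and (9) turns this into (12). Both relations are invariant under dilation. □

We turn to large smoothness. For $0<k<1$ let $\mathbf K,\mathbf E$ be the complete elliptic integrals of modulus $k$, and let $\mathbf K',\mathbf E'$ be those of modulus $k'=\sqrt{1-k^2}$. Put $\tau=\pi\mathbf K'/(2\mathbf K)$ and

$$\kappa_k=\sum_{j=0}^\infty\frac1{\cosh^2j\tau},\qquad \mathcal E_k=\sqrt k\,\exp\Big\{\frac{\mathbf K}{\pi}\big[(1+k^2)\mathbf K'-2\mathbf E'\big]\Big\}. \tag{14}$$

As $k$ runs through $(0,1)$, $\kappa_k$ increases from 1 to $\infty$. Also $\mathcal E_k\to2/e$ as $k\to0$, since $\mathbf K'=\log(4/k)+o(1)$. Therefore

$$\mathcal E(\kappa_k)=\mathcal E_k,\qquad \mathcal E(1)=2/e$$

defines a continuous function on $[1,\infty)$. In Lemmas 3–6, $k$ is fixed, $z=\xi+iy$, and

$$\Omega=2\mathbf K/\pi,\quad p=k\Omega,\quad \omega=\mathcal E_k\Omega,\quad m_r(\xi)=\min(1,|\omega/\xi|^r).$$

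We use the method of weighted potential theory (Saff and Totik (1997)); Shen and Strang (1999) apply related ideas to equiripple filters. The $\bar\partial$ construction in Lemma 5 and the trace bound in Lemma 6 follow a familiar pattern for weighted Bergman kernels, see Berman (2009).

**Lemma 3.** We have $p<\omega<\Omega$. There is a Lipschitz function $U$ on $\mathbb C$, even in $\xi$ and in $y$, harmonic for $y>0$ and $C^1$ for $y\ge0$, with the following properties.

(i) $U(\xi)\le0$, with equality exactly for $|\xi|\le p$. Also $U(\xi)\le\log|\omega/\xi|$, with equality exactly for $|\xi|\ge\Omega$.

(ii) $\rho(\xi)=U_y(\xi+i0)$ vanishes for $p\le|\xi|\le\Omega$ and is positive elsewhere.

(iii) As $z\to\infty$ with $y\ge0$, $U(z)=y-\log|z|+O(1)$ and $U_y\to1$.

(iv) $\pi^{-1}\int_{-p}^p\rho=\kappa_k-1$.

*Proof.* For $y\ge0$ take the branch $R(z)=\sqrt{(z^2-p^2)(z^2-\Omega^2)}\sim z^2$ and put

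$$\mu=\Omega^2(1-\mathbf E/\mathbf K),\qquad G(z)=-i\int_0^z\frac{t^2-\mu}{R(t)}\,dt,\qquad U(z)=\operatorname{Re}\int_0^z\frac{G(t)}t\,dt.$$

Extend $U$ evenly in $y$. Then $G(-\bar z)=\overline{G(z)}$ and $U_\xi-iU_y=G(z)/z$. On $(0,p)$, $(p,\Omega)$ and $(\Omega,\infty)$, the function $R$ equals $-|R|$, $i|R|$ and $|R|$, respectively.

On $(0,p)$, the substitution $\xi=p\operatorname{sn}(u,k)$ gives

$$G(\xi)=-i\Omega\int_0^u(\operatorname{dn}^2-\mathbf E/\mathbf K). \tag{15}$$

The integrand decreases and has zero integral over $(0,\mathbf K)$. So $U=0$ and $\rho>0$ on $[0,p)$, while $G(p)=0$ and $\mu<p^2$.

On $(p,\Omega)$ we have $G(\xi)=-\int_p^\xi d\nu$, where $d\nu=(t^2-\mu)|R|^{-1}dt$ is positive. The substitution $t=\Omega w$, $w=\operatorname{dn}(u,k')$, turns $\nu$ into the measure $\Omega(w^2-1+\mathbf E/\mathbf K)\,du$ on $(0,\mathbf K')$. By Legendre's relation $\mathbf E\mathbf K'+\mathbf E'\mathbf K-\mathbf K\mathbf K'=\pi/2$, its mass is 1. Consequently $\operatorname{Re}G=-1$ and $\operatorname{Im}G<0$ on $(\Omega,\infty)$. This proves (ii) and shows that

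$$U(\xi)=-\int\log^+|\xi/t|\,d\nu(t).$$

Both (i) and $p<\omega<\Omega$ will follow if $\int\log t\,d\nu=\log\omega$. To check this, put $l=\log(w/\sqrt k)$. The reflection $u\mapsto\mathbf K'-u$ takes $w$ to $k/w$ and $l$ to $-l$. Further, $l'^2=1+k^2-w^2-k^2/w^2$ and $l''=k^2/w^2-w^2$, and $l'$ vanishes at both ends. Hence $\int l\,du=0$ and

$$2\int w^2l\,du=-\int l''l\,du=\int l'^2du=(1+k^2)\mathbf K'-2\mathbf E'.$$

So $\int\log t\,d\nu=\log(\Omega\sqrt k)+\Omega\int w^2l\,du=\log\omega$.

At infinity $G(z)=-iz+G_0+O(1/z)$. The symmetry of $G$ makes $G_0$ real, so $G_0=-1$. This gives (iii) and the boundedness of the gradient of $U$.

Finally, (15) and integration by parts give

$$\frac1\pi\int_{-p}^p\rho=\frac{2\Omega}\pi\int_0^{\mathbf K}(-\log\operatorname{sn}u)(\operatorname{dn}^2u-\mathbf E/\mathbf K)\,du.$$

Now (iv) follows from Parseval's identity and the classical expansions (Whittaker and Watson (1927), Chapter XXII)

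$$\operatorname{dn}^2u-\frac{\mathbf E}{\mathbf K}=\frac{\pi^2}{\mathbf K^2}\sum_{j\ge1}\frac{j\cos(j\pi u/\mathbf K)}{\sinh2j\tau},\qquad -\log\operatorname{sn}u=\text{const}+\sum_{j\ge1}\frac{\tanh j\tau}{j}\cos\frac{j\pi u}{\mathbf K}.\ \square$$

The Laplacian of $U$ is the measure $2\rho(\xi)\,d\xi$ on the real line. So $U$ is subharmonic, and it is harmonic outside $F=\{\xi\in\mathbb R:|\xi|\le p\text{ or }|\xi|\ge\Omega\}$.

**Lemma 4.** If $g$ is entire of exponential type at most $r$ and $|g|\le m_r$ on $\mathbb R$, then $|g|\le e^{rU}$ on $\mathbb C$.

*Proof.* The function $z^rg(z)$ is bounded on $\mathbb R$, hence it is $O(e^{r|y|})$. By (iii), $\log|g|-rU$ is bounded above. It is subharmonic outside $F$, and non-positive on $F$ by (i). The Phragmén–Lindelöf principle shows that it is non-positive everywhere. □

**Lemma 5.** Let $\chi$ be a fixed smooth function, and let $\Phi$ be of one of the following forms.

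(a) $\Phi(\xi)=\chi(\xi)e^{it\xi}$, where $\chi$ has compact support in $(-p,p)$, $|t|\le\gamma r$, and the constant $\gamma$ satisfies $\gamma<\rho$ on the support of $\chi$.

(b) $\Phi(\xi)=\chi(\xi)(\omega/\xi)^r$, where $\chi=0$ near $[-\Omega,\Omega]$ and $\chi=1$ for large $|\xi|$.

For large integers $r$ there is an entire $g$ of exponential type at most $r$ such that, uniformly in $t$,

$$|g(\xi)-\Phi(\xi)|\le Cr^{-3}(1+|\xi|)^{-1}m_r(\xi),\quad \xi\in\mathbb R. \tag{16}$$

*Proof.* Put $\tilde\chi(z)=\sum_{j\le4}\chi^{(j)}(\xi)(iy)^j/j!$, so that $\bar\partial\tilde\chi=\chi^{(5)}(\xi)y^4/48$.

In case (a) set $\Phi(z)=\theta(y)\tilde\chi(z)e^{itz}$. Here $\theta$ is a smooth cut-off equal to 1 near 0, with support so small that $U(z)\ge(\gamma+c)|y|$ on the support of $\Phi$.

In case (b) set $\Phi(z)=\tilde\chi(z)(\omega/z)^r$. In the upper half-plane $U_y$ is bounded and harmonic, has boundary values $\rho$, and tends to 1 at infinity. Therefore $U_y\ge c$ on the vertical half-strips over the support of $\chi'$. On the full strips, $|\omega/z|^r\le e^{rU(\xi)}\le e^{-cr|y|}e^{rU(z)}$.

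In both cases $\bar\partial\Phi$ vanishes for large $|\xi|$, and

$$|\bar\partial\Phi|\le Cy^4e^{-cr|y|}e^{rU}. \tag{17}$$

Take a smooth probability density $\varrho$ with compact support in $(-p,p)$, and put $U_0(z)=-3\int\log|z-u|\,\varrho(u)\,du$. This function is Lipschitz and equals $-3\log(1+|z|)+O(1)$. Since $\rho>0$ on the support of $\varrho$, the function $\Psi=rU+U_0$ is subharmonic for large $r$.

For a subharmonic $\Psi$, Theorem 4.4.2 of Hörmander (1990) provides a solution of $\bar\partial v=\bar\partial\Phi$ with

$$\int_{\mathbb C}|v|^2e^{-2\Psi}(1+|z|^2)^{-2}\le\int_{\mathbb C}|\bar\partial\Phi|^2e^{-2\Psi}.$$

By (17) the right side is at most $Cr^{-9}$. On the disc $Q$ with centre $z$ and radius $1/r$, the oscillation of $\Psi$ is bounded. So the Cauchy–Pompeiu formula gives

$$|v(z)|\le Cr\|v\|_{L_2(Q)}+Cr^{-1}\sup_Q|\bar\partial\Phi|\le Cr^{-3}(1+|z|)^{-1}e^{rU(z)}.$$

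The function $g=\Phi-v$ is entire. It has type at most $r$ by (iii), and it satisfies (16) by (i). □

Consider the eigenvalue problem

$$(-1)^r\psi^{(2r)}=\lambda\psi\ \text{ on }[-1,1],\qquad \psi^{(j)}(\pm1)=0,\quad 0\le j<r. \tag{18}$$

Let $\lambda_1\le\lambda_2\le\dots$ be its eigenvalues and $\psi_j$ real orthonormal eigenfunctions. Let $N=N_r$ be the number of $\lambda_j\le(\omega r)^{2r}$. The behaviour of $\lambda_1$ as $r\to\infty$ was found by Böttcher and Widom (2007). We need indices proportional to $r$.

**Lemma 6.** $N_r/r\to\kappa_k-1$ as $r\to\infty$.

*Proof.* By the Paley–Wiener theorem, $g(\xi)=\sqrt{r/2\pi}\,\hat\psi(r\xi)$ identifies the form domain $H_0^r(-1,1)$ with the entire functions of type at most $r$ for which $g,\xi^rg\in L_2(\mathbb R)$. The inequality $\|\psi^{(r)}\|\le(\omega r)^r\|\psi\|$ becomes

$$\|(\xi/\omega)^rg\|\le\|g\|. \tag{19}$$

*Lower bound.* Fix $\epsilon>0$. By (iv) there are finitely many disjoint closed intervals $I_j\subset(-p,p)$ and numbers $0<\gamma_j<\min_{I_j}\rho$ with $\sum\gamma_j|I_j|/\pi>\kappa_k-1-\epsilon$. Choose $\chi_j$ as in Lemma 5(a), with disjoint supports and $\chi_j=1$ on $I_j$. Apply the lemma for all $t\in(2\pi/|I_j|)\mathbb Z$ with $|t|\le\gamma_jr$. For large $r$ this produces between $(\kappa_k-1-\epsilon)r$ and $Cr$ functions.

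Let $g$ be a combination of them whose coefficient vector has unit length. The exponentials are orthogonal on $I_j$, so (16) gives

$$\|g\|\ge c-Cr^{-5/2},\qquad \|(\xi/\omega)^rg\|\le C\sqrt r\,(p/\omega)^r+Cr^{-5/2}.$$

Thus for large $r$ the functions are independent, and (19) holds on their span. The min-max principle yields $N_r\ge(\kappa_k-1-\epsilon)r$.

*Upper bound.* Let $g_1,\dots,g_N$ correspond to $\psi_1,\dots,\psi_N$, and put $\Gamma_r=\sum|g_j|^2$. Then $N=\int\Gamma_r$, and $\Gamma_r(\xi)$ is the maximum of $|g(\xi)|^2$ over unit vectors $g$ in their span.

An $L_2$ function $h$ of type at most $\gamma$ satisfies $|h|^2\le\gamma\|h\|^2/\pi$ on $\mathbb R$. Apply this to $g$ and to $(z/\omega)^rg$. By (19) and Lemma 4,

$$|g|\le\sqrt{r/\pi}\,e^{rU}\quad\text{on }\mathbb C. \tag{20}$$

So $\Gamma_r/r\le m_1^2/\pi$, and $\Gamma_r(\xi)/r\to0$ for $|\xi|>p$.

For $|\xi|<p$ we have $rU(\xi+z/r)\to\rho(\xi)|\operatorname{Im}z|$ locally uniformly in $z$. By (20), the functions $r^{-1/2}g(\xi+z/r)$ form a normal family. Their limits have type at most $\rho(\xi)$ and norm at most 1. Hence $\limsup\Gamma_r(\xi)/r\le\rho(\xi)/\pi$. The reverse Fatou lemma and (iv) finish the proof. □

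The last lemma bounds $D_{\beta,\infty}$ from below and serves to pass to non-integer $\beta$.

**Lemma 7.** Let $B_\beta(K)=1$. Then $V(K)\ge\pi^{-1}(1-4/(\beta+1))$, and for integers $1\le j\le\beta-1$,

$$B_j(K)\le C\,(S(K)+1)\,(1+V(K)^{1/2}).$$

*Proof.* The functions $\cos(\xi t+\theta)/(2|\xi|^\beta)$ belong to $\Sigma(\beta,1)$, so $|1-\hat K(\xi)|\le2|\xi|^\beta$. Thus $|\hat K(\xi)|^2\ge1-4|\xi|^\beta$, and integration over $[-1,1]$ gives the first claim.

By (7), $\sup|\phi_{j+1}|\le\int|1-\hat K|\,|\xi|^{-j-1}d\xi\le C(1+V^{1/2})$. The function $\phi_j=-\phi_{j+1}'$ has at most $S(K)+1$ sign changes. Therefore $\int|\phi_j|\le2(S(K)+2)\sup|\phi_{j+1}|$. □

**Theorem 2.** Let $\beta\to\infty$ through real values, and let integers $s\ge\lceil\beta\rceil-2$ satisfy $s/\beta\to\kappa\in[1,\infty)$. Then

$$D_{\beta,s}^{1/\beta}\to\frac1{\pi\,\mathcal E(\kappa)},\qquad \mathrm{eff}(\beta,s)\to\mathcal E(\kappa).$$

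*Proof.* First let $\beta=r$ be an integer. The functions $w_j=\psi_j^{(r)}/\sqrt{\lambda_j}$ are orthonormal on $[-1,1]$ and orthogonal to polynomials of degree less than $r$. They satisfy $w_j^{(r)}=(-1)^r\sqrt{\lambda_j}\,\psi_j$. Let $X$ be the span of these polynomials and $w_1,\dots,w_N$. It is Kolmogorov's optimal subspace for the Sobolev class. By Lemma 6, $\dim X=r+N\sim\kappa_kr$.

For $f\in X$, the function $\psi=f^{(r)}$ lies in the span of $\psi_1,\dots,\psi_N$. Hence $\|\psi'\|\le\|\psi\|^{1-1/r}\|\psi^{(r)}\|^{1/r}\le\omega r\|\psi\|$. Since $\sup\psi^2\le\|\psi\|\|\psi'\|$, we obtain

$$\|f^{(r)}\|\le(\omega r)^r\|f\|,\qquad \sup|f^{(r)}|\le(\omega r)^{r+1/2}\|f\|,\qquad f\in X. \tag{21}$$

*Lower bound.* Choose $k$ with $\kappa_k>\kappa$. Let $K$ solve (5), dilated so that $B_r(K)=(\omega r)^{-r}$. Then $V=\omega rD_{r,s}^{1/r}$, which lies between $cr$ and $Cr$ by Lemma 7 and (8). We first bound the length $2\ell$ of the support $[a,b]$.

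If a smooth $f$ vanishes at the $s+2$ zeros of $K$, then

$$|f|\le M^{-1}\sup|f^{(r)}|\cdot|K|\quad\text{on }[a,b]. \tag{22}$$

This is the comparison inequality of Micchelli et al. (1976). Indeed, if it failed, some $K-\theta f$ with $\sup|\theta f^{(r)}|<M$ would have $s+3$ zeros. Its derivative of order $r-1$ would have $s+4-r$ zeros. But by Theorem 1 that derivative consists of $s+3-r$ strictly monotone pieces.

For large $r$ we have $\dim X>s+2$. So (22) applies to a non-zero element of $X$, transferred affinely to $[a,b]$. Taking norms and using (21), we get $M\le V^{1/2}(\omega r/\ell)^{r+1/2}$. By (11) this reads

$$\ell^{\,r+1/2}\le2r(\omega r/V)^{1/2}\le Cr.$$

Hence $\ell\le1+o(1)$. After a further contraction if $\ell>1$, we have

$$b-a\le2,\qquad B_r(K)\le(\omega r)^{-r},\qquad V=(1+o(1))\,\omega rD_{r,s}^{1/r}. \tag{23}$$

The entire function $g(z)=(\omega/z)^re^{-irz(a+b)/2}(1-\hat K(rz))$ has type at most $r$. On $\mathbb R$ it is bounded by 1, because of (7) and (23), and also by $|\omega/\xi|^r(1+\sqrt{2V})$. Lemma 4 gives

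$$|1-\hat K(r\xi)|\le C\sqrt r\,|\xi/\omega|^re^{rU(\xi)}.$$

By Lemma 3(i), the right side tends to zero for $|\xi|<\Omega$. Plancherel's identity and Fatou's lemma now give $\liminf V/r\ge\Omega/\pi$. By (23), $\liminf D_{r,s}^{1/r}\ge1/(\pi\mathcal E_k)$. It remains to let $\kappa_k\downarrow\kappa$.

*Upper bound.* For $\kappa=1$ use (8). For $\kappa>1$ choose $k$ with $\kappa_k<\kappa$. Let $K\in X$ be the element with $\int Kf=f(0)$ for all $f\in X$, extended by zero outside $[-1,1]$.

By the classical oscillation theorem for (18), a linear combination of $\psi_1,\dots,\psi_N$ has at most $N-1$ sign changes (Karlin (1968), Chapter 10; Pinkus (1985), Chapter IV). By Rolle's theorem, $S(K)\le r+N-1\le s$ for large $r$.

To estimate $D_r(K)$, fix $\epsilon>0$. Take $g$ from Lemma 5(b), with $0\le\chi\le1$ and $\chi=1$ for $|\xi|\ge\Omega+\epsilon$. Define possibly complex functions $K_0,\phi_0$ by

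$$\hat K_0(r\xi)=1-(\xi/\omega)^rg(\xi),\qquad \hat\phi_0(r\xi)=-(i\omega r)^{-r}g(\xi).$$

They are supported in $[-1,1]$, and $\int K_0f-f(0)=\int\phi_0f^{(r)}$ for smooth $f$. By (16),

$$\|K_0\|^2\le(\Omega+\epsilon+o(1))\,r/\pi,\qquad (\omega r)^r\|\phi_0\|\to0.$$

Take for $f$ the function $K$, which is smooth on $[-1,1]$. Since $K(0)=\|K\|^2$, (21) gives

$$\|K\|\le\|K_0\|+(\omega r)^r\|\phi_0\|.$$

Next let $\phi$ be the Peano kernel of $K$, and take $f=w_j$ in the identities for $K$ and $K_0$. For $j\le N$ we find $\int\phi\psi_j=0$. For $j>N$ we find

$$\int\phi\psi_j=\int\phi_0\psi_j-(-1)^r\lambda_j^{-1/2}\int K_0w_j.$$

Hence $\|\phi\|\le\|\phi_0\|+(\omega r)^{-r}\|K_0\|$, and $B_r(K)\le\sqrt2\,\|\phi\|\le C\sqrt r\,(\omega r)^{-r}$. Therefore $\limsup D_{r,s}^{1/r}\le(\Omega+\epsilon)/(\pi\omega)$. Let $\epsilon\to0$ and $\kappa_k\uparrow\kappa$.

*Non-integer $\beta$.* Put $r=\lceil\beta\rceil$. If $f\in\Sigma(\beta,1)$ and $f_1=\int_0^1f(\cdot+u)\,du$, then $f_1\in\Sigma(r,1)$ and $f-f_1\in\Sigma(r-1,1)$. So $B_\beta\le B_r+B_{r-1}$. Apply this and Lemma 7 to an optimal kernel for $(r,s)$ with $B_r=1$. We get $B_\beta\le C\beta$, whence $D_{\beta,s}^{1/\beta}\le(1+o(1))D_{r,s}^{1/r}$.

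Conversely, apply Lemma 7 with $j=r-2$ to a nearly optimal kernel for $(\beta,s)$ with $B_\beta=1$. It gives $D_{j,s}^{1/j}\le(1+o(1))D_{\beta,s}^{1/\beta}$. This proves the first limit.

Finally, $k<\mathcal E_k<1$ by Lemma 3. The first limit with large $\kappa$ thus gives $\limsup D_{\beta,\infty}^{1/\beta}\le1/\pi$, and Lemma 7 gives the matching lower bound. The second limit follows. □

**Corollary 1.** As $\beta\to\infty$, $\mathrm{eff}(\beta,s)\to1$ if and only if $s/\beta\to\infty$. Moreover,

$$1-\mathcal E(\kappa)\sim4\exp\{-\tfrac{\pi^2}2(\kappa-\tfrac12)\},\quad\kappa\to\infty.$$

*Proof.* The first claim follows from Theorem 2, monotonicity in $s$, and $k<\mathcal E_k<1$. As $k\to1$, the square bracket in (14) is $O(k'^4)$, so $1-\mathcal E_k\sim k'^2/4\sim4e^{-\pi^2/(2\tau)}$. The Euler–Maclaurin formula gives $\kappa_k=1/\tau+1/2+o(1)$. □

**Remark 1.** A local polynomial fit of degree $d$ with non-negative weights has an equivalent kernel with at most $d$ sign changes, see Sidorenko and Riedel (1993). So fits of the usual degree $d\sim\beta$ have limiting efficiency at most $2/e$, whatever the weights.

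**Remark 2.** Theorem 1 shows that $D_{r,s}$ strictly decreases in $s$. It does not assert that the optimal kernel is unique. We prove uniqueness only for $\beta=2$.

## 4. Explicit solutions for class $\Sigma(2,1)$ and numerical values

For $q>0$ put

$$A(q)=\frac{23+10q-q^2}{24\sqrt{1+q}},\qquad\text{so that}\qquad A'(q)=-\frac{(1-q)^2}{16(1+q)^{3/2}}.$$

The function $A$ strictly decreases from $23/24$ to $-\infty$, and $A(1)>0$. Hence the recursion

$$q_0=1,\qquad A(1/q_j)=-A(q_{j-1}) \tag{24}$$

defines numbers $q_j\in(0,1)$ for $j\ge1$. Put $A_j=A(q_j)$ and $t_j=\sqrt{1+q_j}$. On the half-line $t\ge0$ let $v_0(t)=(1-t^2/2)_+$ and

$$v_j(t)=\begin{cases}1-t^2/2,&0\le t\le t_j,\\ -q_j+(t-2t_j)^2/2,&t_j\le t\le2t_j,\\ -q_j\,v_{j-1}\big((t-2t_j)/\sqrt{q_j}\big),&t\ge2t_j.\end{cases}$$

**Theorem 3.** Let $\beta=2$, $i=\lfloor s/2\rfloor$ and $j=\lceil s/2\rceil$. Up to dilation and reflection, (5) has a unique solution. It is proportional to the function equal to $v_i(-t)$ for $t\le0$ and to $v_j(t)$ for $t\ge0$. The optimal value is

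$$D_{2,s}=\frac{16}{125\,(A_i+A_j)^2}. \tag{25}$$

*Proof.* By Theorem 1, we may dilate an optimal kernel and multiply it by a positive constant to get a function $x$ with $x(0)=1$ and $|x''|=1$ on $[a,b]$. Let $\varphi$ be the same multiple of its Peano kernel. Then $x''=-\operatorname{sgn}\varphi$, and $\varphi''=x$ away from 0. Differentiation shows that $x^2/2-x'\varphi'-|\varphi|$ is constant on each side of 0. It vanishes at $a$ and $b$, so

$$x^2/2=x'\varphi'+|\varphi|. \tag{26}$$

Since $\varphi'$ jumps at 0, it follows that $x'(0)=0$.

Each of the $s+1$ lobes contains a zero of $x'$, and $x'$ has $s+1$ linear pieces. Thus each lobe has exactly one critical point, and these points alternate with the knots. At each of them, (26) and the sign of $x''$ give $\varphi=x|x|/2$.

Take a critical point in $[0,b)$ with $l$ lobes to the right of its own. Shift it to the origin and rescale, changing sign if necessary, so that $x=1$ there and $|x''|=1$. We claim that the part of $x$ to its right is $v_l$, and that its integral $I$ equals $A_l$.

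For $l=0$ this is clear, as $\int v_0=2\sqrt2/3=A_0$. For $l\ge1$ let $-q$ be the next critical value. The next knot is then at $\sqrt{1+q}$, and $\varphi(t)=1/2-It+t^2/2-t^4/24$ vanishes there. This gives $I=A(q)$. On the other hand, induction gives $I=(1-q)\sqrt{1+q}-q^{3/2}A_{l-1}$. The identity

$$A(q)-(1-q)\sqrt{1+q}=q^{3/2}A(1/q)$$

now shows that $q=q_l$, which proves the claim. So $x$ is glued from $v_i$ and $v_j$ for some $i+j=s$.

Since $s$ is arbitrary, every $v_l$ occurs in this way. It therefore comes with a function $\varphi$ satisfying the above equations, with $\varphi(0)=1/2$ and $\varphi'(0+)=-A_l$. Integration by parts gives $\int v_l^2=A_l-\int|\varphi|$, and integration of (26) gives $\int v_l^2=4\int|\varphi|$. Thus $\int|\varphi|=A_l/5$.

For any pair $i,j$ the two functions $\varphi$ agree at 0. Hence the glued function, divided by $A_i+A_j$, is a kernel with $i+j$ sign changes, $B_2=1/5$ and $V=4/(5(A_i+A_j))$. Its value of $D_2$ is the right side of (25).

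It remains to maximize $A_i+A_j$ subject to $i+j=s$. The map taking $A_{l-1}$ to $A_l$ in (24) is defined on $(0,\infty)$. Its derivative is $q^2A'(q)/A'(1/q)=q^{5/2}\in(0,1)$. Since $A_1>A_0$, the differences $A_l-A_{l-1}$ are positive and strictly decreasing. So the maximum is attained exactly when $|i-j|\le1$. □

For $s=0$ this is the Epanechnikov kernel. For odd $s$ the optimal kernel is not symmetric, although the problem is. With $u=\sqrt q$, the fixed point equation of (24) becomes $(u+1)^3(u^4-3u^3-4u^2-3u+1)=0$. So $q_j$ tends to Fuller's ratio $0.05862\ldots$, and the kernels tend to $K_2$.

Table 1 fills the gap between the Epanechnikov and Fuller kernels in the comparison of Leonov (1999). Table 2 gives values of the limit in Theorem 2.

Table 1. Optimal kernels with $s$ sign changes, $\beta=2$

| $s$ | $D_{2,s}$ | $D_{2,\infty}/D_{2,s}$ |
|---|---|---|
| 0 (Epanechnikov) | 0.0360000 | 0.97459 |
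| 1 | 0.0355385 | 0.98724 |
| 2 | 0.0350859 | 0.99998 |
| 3 | 0.0350855 | 0.99999 |
| $\infty$ (Fuller) | 0.0350851 | 1 |

Table 2. Limiting efficiency with $s\sim\kappa\beta$ sign changes

| $\kappa$ | 1 | 1.1 | 1.25 | 1.5 | 2 |
|---|---|---|---|---|---|
| $\mathcal E(\kappa)$ | 0.736 | 0.841 | 0.918 | 0.973 | 0.998 |

For $\beta=2$, two extra sign changes remove almost all of a loss that was small to begin with. For large $\beta$, the risk with the fewest sign changes exceeds the optimal one by a factor approaching $e/2$, and $o(\beta)$ extra sign changes do not reduce this factor.
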